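# A square-root condition for leave-$r$-out estimates to enclose the true parameter under symmetric noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with $n$ observations, deterministic regressors and independent symmetric noise. An equivariant estimator, such as least squares, is recomputed after deleting $r$ observations in every possible way, the remaining regressors being assumed exciting. For any $k$ fixed linear functions of the parameter, we prove that the convex hull of the recomputed estimates contains the true value with probability at least $1-\beta$ once $r\ge C\sqrt{nk\ln(2k/\beta)}$, where $C$ is a large absolute constant. The condition involves neither the number of parameters nor the size of the noise, and no moments are required. Examples show that order $\sqrt{nk}$ deletions are necessary. Thus, at a fixed high confidence level, the worst-case threshold is determined up to a factor of order $\sqrt{\ln(2k)}$. The resulting confidence region is a bounded polytope whose vertices are identified models.

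*Key words:* System identification; finite-sample confidence regions; jackknife; polytopic uncertainty.

## 1 Introduction

Let the data be generated by

$$Y_t=\varphi_t^\top\theta^*+N_t,\qquad t=1,\dots,n,$$

with unknown $\theta^*\in\mathbb R^d$ and deterministic regressors $\varphi_t\in\mathbb R^{d\times p}$. The usual scalar-output model has $p=1$. The noise terms are independent, and each $N_t$ has the same distribution as $-N_t$. The quantity of interest is $\tau^*=T\theta^*$, for a given matrix $T\in\mathbb R^{k\times d}$.

For $I\subseteq\{1,\dots,n\}$, let $\hat\theta_I$ be a measurable estimator that uses only the observations indexed by $I$. We call it *equivariant* if adding $\varphi_t^\top\theta$ to every output adds $\theta$ to the estimate, and negating all outputs negates the estimate. Its error $\hat\theta_I-\theta^*$ is then an odd function of $(N_t)_{t\in I}$.

The set $I$ is *exciting* if $\sum_{t\in I}\varphi_t\varphi_t^\top$ is invertible. On such a set the least squares estimate (LSE) is equivariant. So are the least absolute deviation and Huber estimates, if one takes the centroid of the set of minimisers.

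The Sign-Perturbed-Sums (SPS) method [4] gives exact confidence regions under these noise assumptions, and their size has been analysed in [19]. These regions can be unbounded. Carè [3] showed that the matrix condition used to certify their boundedness holds precisely when both parts of a split of the data are exciting. He gave two reasons for wanting bounded regions: robust design, and the generation of uncertainty scenarios.

### 1.1 Problem statement and contribution

In the condition of [3], each part of the data is required to be rich enough to identify a model. This suggests using models identified from parts of the data as the scenarios themselves. A convex specification that holds for all these models holds throughout their convex hull. We therefore consider the *leave-$r$-out polytope*

$$\mathcal P_r\triangleq\operatorname{conv}\{T\hat\theta_I:\ |I|=n-r\}$$

and ask: *how many observations must be left out for $\mathcal P_r$ to contain $\tau^*$ with high probability?*

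Hartigan [7] showed that subsample estimates bracket a scalar location parameter with a known probability. For vector parameters, the closest result is the HulC method [11]. It uses *disjoint* batches, so that the estimates are independent and Wendel's theorem [21] applies. At least $k+1$ exciting batches are needed, and hence $n\ge(k+1)d$ when $p=1$. Fewer batches suffice if the hull is enlarged to a box [9,11], but a specification that holds at the estimates need not hold on the box.

Leave-$r$-out estimates have an asymptotic theory, that of the jackknife [22]. They are also used to test whether a conclusion survives the removal of a few observations [2,17]. In control, polytopes spanned by identified models have been used without a guarantee that they contain the true system [16].

Our main result, Theorem 1, says that

$$r\ge C\sqrt{nk\ln(2k/\beta)}\tag{1}$$

is sufficient for confidence $1-\beta$, for every equivariant estimator. Theorem 3 shows that order $\sqrt{nk}$ is necessary, already for least squares. For fixed $k$ and $\beta$, each model may thus keep all but a fraction $O(n^{-1/2})$ of the data. To our knowledge, no finite-sample enclosure guarantee was available in this regime for $k\ge2$.

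The case $k=1$ follows from concentration of measure (Section 4.3). For larger $k$, the direction that separates $\tau^*$ from $\mathcal P_r$ depends on the noise, and one must control $k+1$ noise realisations at once. We do this by proving a Borsuk–Ulam theorem for dense symmetric subsets of the discrete cube (Theorem 2). For the whole cube, the corresponding statement follows from the ordinary Borsuk–Ulam theorem, and arguments of that type have been used for sign-rank [5,8].

The proof borrows Gromov's method of partitioning a measure into thin convex pieces [6,10,14]. The new ingredient is Lemma 1, which shows that, under a suitable measure, a thin convex piece leaves few coordinate signs undecided.

## 2 Technical preliminaries

Write $\mathbb S^\kappa$ for the unit sphere of $\mathbb R^{\kappa+1}$. The first fact is due to Gromov [6] and Memarian [14]. Appendix A proves it in the form used here.

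**Fact 1.** *Let $F:(\mathbb S^\kappa)^H\to\mathbb R^\kappa$ be continuous. One can assign a vector $u_a\in\mathbb S^\kappa$ to every sign string $a$ of length less than $H$ so that*

$$F(\omega_1u_\emptyset,\ \omega_2u_{\omega_1},\ \dots,\ \omega_Hu_{\omega_1\cdots\omega_{H-1}})$$

*takes the same value for all $\omega\in\{\pm1\}^H$.*

The second fact follows by an argument of Maurey [13].

**Fact 2.** *Let $X$ have density proportional to $e^{-V}$ on a bounded convex set $Q\subset\mathbb R^n$, where $V$ is convex on $\mathbb R^n$. Put*

$$\Delta(x,y)\triangleq V(x)+V(y)-2V\!\left(\tfrac{x+y}2\right),\qquad \Delta(x,E)\triangleq\inf_{y\in E}\Delta(x,y).$$

*For every Borel set $E\subseteq Q$ of positive probability, $\mathbb E\,\Delta(X,E)\le\ln(1/\mathbb P\{X\in E\})$.*

*Proof.* The functions $f_1=e^{\Delta(\cdot,E)-V}1_Q$, $f_2=e^{-V}1_E$ and $f_3=e^{-V}1_Q$ satisfy $f_1(x)f_2(y)\le f_3(\frac{x+y}2)^2$. The Prékopa–Leindler inequality gives $\int f_1\int f_2\le(\int f_3)^2$. This reads $\mathbb E\,e^{\Delta(X,E)}\le1/\mathbb P\{X\in E\}$, and Jensen's inequality concludes the proof. □

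## 3 A square-root condition for $\tau^*\in\mathcal P_r$

Throughout, $C=7000$. We have not tried to optimise this value.

**Theorem 1.** *Let $\beta\in(0,1)$ and let the integer $r<n$ satisfy (1). Suppose that the noise terms are independent and symmetric, and that $\hat\theta_I$ is equivariant for every $I$ of size $n-r$. Then*

$$\mathbb P\{\tau^*\in\mathcal P_r\}\ge1-\beta .$$

We derive it from the following deterministic statement.

**Theorem 2.** *Let $A\subseteq\{\pm1\}^n$ satisfy $A=-A$ and $\mu\triangleq2^{-n}|A|>0$. Let $f:A\to\mathbb R^k$ be odd. Then there is a set $D\subseteq\{1,\dots,n\}$ with*

$$|D|\le C\sqrt{nk\ln(2k/\mu)},$$

*and there are strings in $A$ that all agree outside $D$ and whose $f$-values have $0$ in their convex hull.*

*Proof of Theorem 1.* Let $\varepsilon$ be uniform on $\{\pm1\}^n$ and independent of the noise. Replacing each $N_t$ by $\varepsilon_tN_t$ does not change the distribution of the data. It is therefore enough to prove the bound conditionally on $N_1,\dots,N_n$.

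Let $g_I(\varepsilon)$ be the error $T\hat\theta_I-\tau^*$ produced by the noise $(\varepsilon_tN_t)$. It is odd in $\varepsilon$ and depends only on the signs indexed by $I$. Define

$$A=\{\varepsilon:\ 0\notin\operatorname{conv}\{g_I(\varepsilon):|I|=n-r\}\}.$$

For $\varepsilon\in A$, let $f(\varepsilon)$ be the point of this hull nearest to $0$. Then $A=-A$, the map $f$ is odd, and

$$f(\varepsilon)^\top g_I(\varepsilon)>0\qquad\text{whenever }\varepsilon\in A,\ |I|=n-r.\tag{2}$$

Suppose that $2^{-n}|A|>\beta$. By Theorem 2, there are strings in $A$ that agree on a set $I$ of size $n-r$ and whose $f$-values have $0$ in their hull. The vector $g_I$ is the same for all these strings. By (2), it has a positive inner product with each of their $f$-values, which is a contradiction. □

### 3.1 Thin convex sets leave few signs undecided

Fix $w>0$ and an integer $1\le\kappa\le n$. Define

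$$v(z)=|z|-w\ln(1+|z|/w),\qquad V(x)=\sum_{t=1}^nv(x_t).$$

Then $v$ is even, $0\le v(z)\le|z|$, and $v''(z)=w/(w+|z|)^2$. Let $\gamma$ be the probability measure on $\Omega=[-1,1]^n$ with density proportional to $e^{-V}$. Under $\gamma$, the string $\operatorname{sgn}x$ is uniform on $\{\pm1\}^n$. Each coordinate has density at most $1$, so

$$\gamma\{|x_t|<w\}\le2w.\tag{3}$$

The function $v$ is chosen so that moving a coordinate by an amount comparable to its size costs order $w$:

$$v(z)+v(z')-2v\!\left(\tfrac{z+z'}2\right)\ge\frac w{36}\min\left\{\frac{(z'-z)^2}{z^2},1\right\}\qquad\text{if }|z|\ge w.\tag{4}$$

To check (4), note that its left side increases as $z'$ moves away from $z$. We may thus assume $|z'-z|\le|z|$. Then $v''\ge w/(9z^2)$ between $z$ and $z'$, and the left side is at least this bound times $(z'-z)^2/4$.

Call a convex set $Q\subseteq\Omega$ *thin* if its projection onto any $\kappa$ coordinates has volume less than $(w/8)^\kappa/\kappa!$. When $\gamma(Q)>0$, let $\gamma_Q$ be $\gamma$ conditioned on $Q$, and let

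$$p_t(Q)=\min\{\gamma_Q\{x_t>0\},\ \gamma_Q\{x_t<0\}\}.$$

**Lemma 1.** *Let $Q$ be thin with $\gamma(Q)>0$, and let $X\sim\gamma_Q$. For every $\lambda>0$,*

$$|\{t:p_t(Q)\ge e^{-\lambda}\}|\le4\kappa+\frac{1152\,\kappa\lambda}{w}+2\,\mathbb E\,|\{t:|X_t|<w\}|.$$

*Proof.* Let $U=\{t:p_t(Q)\ge e^{-\lambda}\}$. For $x\in Q$ with nonzero coordinates and $t\in U$, put

$$\Delta_t(x)=\inf\{\Delta(x,y):y\in Q,\ x_ty_t<0\},\qquad U_x=\{t\in U:|x_t|\ge w\}.$$

Fact 2, applied to the two sets $Q\cap\{\pm y_t>0\}$, gives $\mathbb E\,\Delta_t(X)\le2\lambda$. We claim that

$$|U_x|\le2\kappa+24\Big(\frac\kappa w\sum_{t\in U}\Delta_t(x)\Big)^{1/2}.\tag{5}$$

To prove this, assume $|U_x|\ge2\kappa$. For each $t\in U_x$, choose any $y^t\in Q$ with $x_ty^t_t<0$, and form the matrix

$$Z_{ts}=\frac{y^t_s-x_s}{|x_s|},\qquad t,s\in U_x.$$

Its diagonal entries have modulus at least $1$. For $J\subseteq U_x$, let $\Sigma(J)$ be the sum of $\min\{Z_{ts}^2,1\}$ over all ordered pairs of distinct $t,s\in J$. By (4),

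$$\Sigma(U_x)\le\frac{36}w\sum_{t\in U_x}\Delta(x,y^t).\tag{6}$$

We show that thinness forces $\Sigma(J)>\kappa/4$ whenever $|J|=2\kappa$. This is a version of the principle that a perturbed identity matrix has high rank [1].

Suppose instead that $\Sigma(J)\le\kappa/4$. Let $a$ be the number of off-diagonal entries indexed by $J$ with modulus above $1$. Remove their row indices from $J$, leaving a set $J'$ with $|J'|\ge2\kappa-a$. Let $Z'$ be the principal submatrix on $J'$.

The off-diagonal part of $Z'$ has squared Frobenius norm at most $\kappa/4-a$. At most $\kappa-4a$ of its singular values therefore exceed $1/2$. It follows that $\|Z'z\|\ge\|z\|/2$ on a subspace of dimension at least $\kappa$, so $Z'$ has at least $\kappa$ singular values not smaller than $1/2$.

By the Cauchy–Binet formula, the squares of the $\kappa\times\kappa$ minors of $Z'$ sum to at least $4^{-\kappa}$. There are at most $16^\kappa$ such minors, so one has modulus at least $8^{-\kappa}$. Take the simplex spanned by $x$ and the points $y^t$ of its rows, and project it onto the coordinates of its columns. Since $|x_s|\ge w$ in these coordinates, the projection has volume at least $(w/8)^\kappa/\kappa!$. The simplex lies in $Q$, which contradicts thinness.

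Averaging over all $J\subseteq U_x$ of size $2\kappa$ now gives

$$\frac\kappa4<\Big(\frac{2\kappa}{|U_x|}\Big)^2\Sigma(U_x).$$

Thus $|U_x|^2\le16\kappa\,\Sigma(U_x)$. Inserting (6) and taking the infimum over the points $y^t$ proves (5).

Finally, (5), Jensen's inequality and the arithmetic–geometric mean inequality yield

$$\mathbb E|U_X|\le2\kappa+24\sqrt{2\kappa\lambda|U|/w}\le2\kappa+\frac{|U|}2+\frac{576\,\kappa\lambda}w .$$

The lemma follows because $|U|\le\mathbb E|U_X|+\mathbb E|\{t:|X_t|<w\}|$. □

### 3.2 Proof of Theorem 2

Set $\kappa=k+2$. If $\kappa>n$, take $D=\{1,\dots,n\}$ and any pair $\pm\varepsilon\in A$. Otherwise, define

$$\delta=\frac\mu{2\kappa},\qquad\Lambda=\ln\frac e\delta,\qquad w=17\sqrt{\frac{\kappa\Lambda}n},\qquad M=140\sqrt{n\kappa\Lambda}.$$

Let $\gamma$ be as in Section 3.1, and let $\tilde A=\{x\in\Omega:\operatorname{sgn}x\in A\}$, so that $\gamma(\tilde A)=\mu$.

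*Step 1: a partition into convex cells.* Let $J_1,\dots,J_H$ be a list in which each $\kappa$-element subset of $\{1,\dots,n\}$ occupies $h$ consecutive positions. The integer $h$ is chosen so large that

$$\binom n\kappa2^{\kappa-h}\,\kappa!\,(8/w)^\kappa\le\frac1n.\tag{7}$$

With each $\xi=(\xi_1,\dots,\xi_H)\in(\mathbb S^\kappa)^H$ we associate the convex set

$$Q=\{x\in\Omega:\ \xi_i^\top(1,x_{J_i})>0\text{ for }i=1,\dots,H\}.$$

Hyperplanes have $\gamma$-measure zero. By dominated convergence, $\gamma(Q\cap E)$ is therefore continuous in $\xi$ for every fixed Borel set $E$.

Let $\psi(z)=\min\{1,(2-z/\delta)_+\}$, where $(\cdot)_+$ denotes the positive part. For a sign string $\varepsilon$, define

$$\rho_Q(\varepsilon)=\sum_{t=1}^n\psi\big(2^H\gamma(Q\cap\{\varepsilon_tx_t>0\})\big),\qquad\chi_Q(\varepsilon)=\Big(\frac{2M}\kappa-\rho_Q(\varepsilon)\Big)_+ .$$

The number $\rho_Q(\varepsilon)$ is a continuous count of the signs of $\varepsilon$ that are rare in $Q$. Apply Fact 1 to the continuous map

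$$F(\xi)=\Big(\gamma(Q),\ \gamma(Q\cap\tilde A),\ \sum_{\varepsilon\in A}\chi_Q(\varepsilon)f(\varepsilon)\Big)\in\mathbb R^\kappa .$$

The resulting $2^H$ sets $Q$, which we call *cells*, arise from successive bisections of $\Omega$. They partition $\Omega$ up to a null set. Hence every cell has $\gamma(Q)=2^{-H}$ and $\gamma_Q(\tilde A)=\mu$, and

$$\sum_{\varepsilon\in A}\chi_Q(\varepsilon)f(\varepsilon)\quad\text{is the same for all cells.}\tag{8}$$

*Step 2: most cells are thin.* Fix a $\kappa$-element set $J$, and consider one piece of the partition just before the $h$ rounds of cuts that use $J$. These cuts depend only on $x_J$. The $2^h$ pieces they create thus have disjoint projections in $[-1,1]^J$, and later cuts can only shrink the projections.

The projection of a uniformly chosen cell onto $J$ therefore has expected volume at most $2^{\kappa-h}$. By Markov's inequality, a union bound over $J$, and (7), at most a fraction $1/n$ of the cells are not thin.

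*Step 3: most cells nearly determine the signs.* Define

$$W(Q)=\sum_{t=1}^n\min\Big\{1,\frac{p_t(Q)}\delta\Big\}=\int_0^\infty e^{-s}\,\big|\{t:p_t(Q)\ge\delta e^{-s}\}\big|\,ds .$$

On thin cells, apply Lemma 1 with $\lambda=\ln(1/\delta)+s$. On the other cells, use $W(Q)\le n$. Together with (3), this bounds the average of $W$ over the cells by

$$1+4\kappa+\frac{1152\,\kappa\Lambda}w+4nw\le M.$$

The last inequality uses $3\le\kappa\le n$ and $\Lambda\ge\ln(6e)$. Call a cell *good* if $W(Q)\le3M$. At least two thirds of the cells are good.

Let $\sigma^Q_t$ be a most probable sign of $x_t$ under $\gamma_Q$, and let $U_Q=\{t:p_t(Q)>\delta\}$. For any string $\varepsilon$, put

$$D_Q(\varepsilon)=\{t\notin U_Q:\varepsilon_t\ne\sigma^Q_t\}.$$

Since $\psi=1$ on $[0,\delta]$, we have

$$|U_Q|\le W(Q),\qquad|D_Q(\varepsilon)|\le\rho_Q(\varepsilon).\tag{9}$$

Moreover, $\psi$ vanishes on $[1/2,1]$, and $z\psi(z)\le\min\{z,\delta\}$ for $z\ge0$. For a good cell $Q$ and $X\sim\gamma_Q$, it follows that

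$$\mathbb E\,\rho_Q(\operatorname{sgn}X)=\sum_{t=1}^np_t(Q)\,\psi(p_t(Q))\le\delta W(Q)\le\frac{3\mu M}{2\kappa}\le\frac M2.\tag{10}$$

Because $\gamma_Q(\tilde A)=\mu$, inequality (10) implies that some $\varepsilon\in A$ has $\rho_Q(\varepsilon)\le3M/(2\kappa)$. Thus, for a good cell, the weights in (8) are not all zero.

*Step 4: two opposite cells.* Let $G$ be the set of points $x$ with nonzero coordinates that lie in a good cell $Q$ and satisfy $\rho_Q(\operatorname{sgn}x)\le3M$. By (10) and Markov's inequality,

$$\gamma(G)\ge\tfrac23\cdot\tfrac56>\tfrac12 .$$

Since $\gamma$ is symmetric, there is a point $x$ with both $x$ and $-x$ in $G$. Let $Q$ and $Q'$ be their respective cells. From (8) and the oddness of $f$,

$$\sum_{\varepsilon\in A}\chi_Q(\varepsilon)f(\varepsilon)+\sum_{\varepsilon\in A}\chi_{Q'}(-\varepsilon)f(\varepsilon)=0 .$$

The weights are nonnegative and not all zero. By Carathéodory's theorem, we can select at most $k+1$ strings $\varepsilon\in A$, each with $\chi_Q(\varepsilon)>0$ or $\chi_{Q'}(-\varepsilon)>0$, whose $f$-values have $0$ in their hull.

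Let $D$ be the union of the following sets:

- $U_Q$ and $U_{Q'}$;
- $D_Q(\operatorname{sgn}x)$ and $D_{Q'}(-\operatorname{sgn}x)$;
- for each selected string, $D_Q(\varepsilon)$ if $\chi_Q(\varepsilon)>0$, and $D_{Q'}(-\varepsilon)$ otherwise.

Outside $D$ we have $\sigma^Q=\operatorname{sgn}x=-\sigma^{Q'}$, and so every selected string agrees with $\operatorname{sgn}x$ there. By (9),

$$|D|\le6M+6M+(k+1)\frac{2M}\kappa\le14M .$$

Finally, $\kappa\le3k$ and $\Lambda\le4.03\ln(2k/\mu)$ give $14M\le C\sqrt{nk\ln(2k/\mu)}$. □

### 3.3 The square root is necessary

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs.

**Theorem 3.** *Let $d=k\le n$, let $T$ be the identity, and use least squares. There is a system with $p=k$ outputs and independent symmetric noise such that, for all $r<n$,*

$$\mathbb P\{\tau^*\notin\mathcal P_r\}\ge\mathbb P\{|\varepsilon_1+\dots+\varepsilon_n|>r\},\tag{11}$$

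*and*

$$\mathbb P\{\tau^*\notin\mathcal P_r\}\ge\max\Big\{\frac1{16},\,1-\frac{16}k\Big\}\qquad\text{if }r\le\frac{\sqrt{nk}}8 .\tag{12}$$

*If $n\ge k^3$, there is also a scalar-output system that satisfies (12).*

*Proof.* Divide the time indices into $k$ groups of sizes $n_j\ge n/(2k)$. Let $S_j$ be the sum of the signs in group $j$. Choose $s_j\in\{\pm1\}$ with $s_jS_j=|S_j|$, and put $B=\sum_j|S_j|$.

Khintchine's inequality $\mathbb E|S_j|\ge\sqrt{n_j/2}$ gives $\mathbb EB\ge\sqrt{nk}/2$. Also, $\mathbb EB^2\le nk$ and $\operatorname{Var}B\le n$. The Paley–Zygmund and Chebyshev inequalities then show that $\mathbb P\{B>\sqrt{nk}/4\}$ is at least the right side of (12).

For $p=k$, let $\varphi_t$ be the identity and let $N_t=\varepsilon_te_j$ for $t$ in group $j$, where $e_j$ is the $j$th basis vector. The LSE is the mean of the retained outputs. For every $I$ of size $n-r$,

$$(n-r)\sum_js_j(\hat\theta_I-\theta^*)_j\ge B-r .$$

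Hence $\theta^*\notin\mathcal P_r$ whenever $B>r$. This proves (12). It also proves (11), since $B\ge|\sum_t\varepsilon_t|$.

For $p=1$, let $\varphi_t=e_j$ and $N_t=\varepsilon_t$ in group $j$. If $n\ge k^3$ and $r\le\sqrt{nk}/8$, then $r\le n_j/2$ for all $j$. When $r_j$ observations are deleted from group $j$,

$$n_js_j(\hat\theta_I-\theta^*)_j\ge\frac{n_j(|S_j|-r_j)}{n_j-r_j}\ge|S_j|-2r_j .$$

Summing over $j$ shows that $\theta^*\notin\mathcal P_r$ whenever $B>2r$. □

For fixed $\beta<1/16$, condition (1) is thus optimal up to a factor of order $\sqrt{\ln(2k)}$. For fixed $k$ and $n\to\infty$, inequality (11) and the central limit theorem show that its dependence on small $\beta$ also has the right order.

## 4 Some consequences

### 4.1 On boundedness and robust design

An equivariant estimator exists on $I$ exactly when $I$ is exciting. Otherwise, some nonzero shift of the parameter leaves those outputs unchanged. The construction therefore requires that *the regressors stay exciting after any $r$ deletions*. Like the condition in [3], this one does not involve the noise. When it holds, $\mathcal P_r$ is bounded for every noise realisation.

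Suppose that $p=1$ and that any $d$ regressors span $\mathbb R^d$. The condition then reads $n\ge d+r$. For fixed $k$ and $\beta$, Theorem 1 gives a bounded region from

$$n=d+O(\sqrt d)$$

observations. By comparison, the certificate in [3] needs $n\ge2d$, and disjoint batches need $n\ge(k+1)d$. For $k=d$, Theorem 1 needs $n=O(d\ln(2d/\beta))$, while disjoint batches need order $d^2$.

On the event $\tau^*\in\mathcal P_r$, every convex set that contains all the leave-$r$-out estimates also contains $\tau^*$. This holds for all such sets simultaneously, including those chosen after seeing the data. A design that meets specifications convex in $\tau$ at all these models therefore meets them at the true system with probability at least $1-\beta$.

The polytope has up to $\binom nr$ vertices, and we do not claim that it can be computed efficiently. However, any outer bound on it inherits the guarantee. This applies, for example, to the certified bounds on linear functions of the LSE obtained in [17].

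### 4.2 On the size of the polytope

Write $\hat\theta$ for the LSE based on all the data.

**Proposition 1.** *Let $p=1$ and $d\le n/2$, and let $T$ have orthonormal rows. Suppose that the regressors are independent standard Gaussian vectors. Suppose also that the noise terms are independent, symmetric, $\sigma$-subgaussian and independent of the regressors. There are absolute constants $c_0,C_0>0$ such that, for $k\le r\le c_0n$, the least squares polytope satisfies*

$$\max_{\tau\in\mathcal P_r}\|\tau-T\hat\theta\|\le C_0\,\sigma\,\frac rn\ln\frac{en}r$$

*with probability at least $1-C_0e^{-r}$.*

*Proof.* Let $\Phi$ have rows $\varphi_t^\top$, and let subscripts select rows. Fix a deleted set $D$ with complement $I$, and put $L=2r\ln(en/r)$. The normal equations give

$$T(\hat\theta-\hat\theta_I)=\Psi_D^\top(Y_D-\Phi_D\hat\theta_I),\qquad\Psi=\Phi(\Phi^\top\Phi)^{-1}T^\top.\tag{13}$$

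For $a\ge b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+\sqrt{2L}$ of $\sqrt a$, except with probability $2e^{-L}$ [20]. Each bound below fails with probability $O(e^{-L})$. If $c_0$ is small enough, all singular values of $\Phi$ and $\Phi_I$ are of order $\sqrt n$.

The last factor in (13) equals $N_D-\Phi_D(\Phi_I^\top\Phi_I)^{-1}\Phi_I^\top N_I$. This is the image of the noise under a matrix with $r$ rows and norm $O(1)$. A union bound over a $\frac12$-net of the unit sphere of $\mathbb R^r$ bounds its norm by $O(\sigma\sqrt L)$.

Next, $\|\Psi\|=O(n^{-1/2})$. By rotation invariance, the range of $\Psi$ is distributed as the range of a standard Gaussian $n\times k$ matrix $\Xi$. On that range, restriction to the coordinates in $D$ has norm at most $\|\Xi_D\|/\sigma_{\min}(\Xi)=O(\sqrt{L/n})$. Hence $\|\Psi_D\|=O(\sqrt L/n)$.

The vector in (13) thus has norm $O(\sigma L/n)$. A union bound over the at most $e^{L/2}$ sets $D$ completes the proof. □

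In this setting Theorem 1 applies conditionally on the regressors. If the smallest $r$ allowed by (1) is at most $c_0n$, it gives a radius of order at most $\sigma\sqrt{k\ln(2k/\beta)/n}\,\ln n$. This is within logarithmic factors of the radius $\sigma\sqrt{k/n}$ of the classical Gaussian confidence ellipsoid.

### 4.3 On explicit constants

The constant $C$ is too large for numerical calibration. Two special cases admit bounds that can be used directly.

For $k=1$, the set $A$ in the proof of Theorem 1 splits into two opposite parts, on which all errors are positive or all are negative. These parts have equal size and are at Hamming distance greater than $r$. Concentration on the cube [12] bounds the probability of each by $e^{-r^2/(2n)}$. Hence

$$\mathbb P\{\tau^*\notin\mathcal P_r\}\le2e^{-r^2/(2n)}.$$

The next bound is useful when $r$ exceeds $n/2+k$. At $r=n-1$ its right side is Wendel's formula [21].

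**Proposition 2.** *For independent symmetric noise, equivariant estimators and any $r<n$,*

$$\mathbb P\{\tau^*\notin\mathcal P_r\}\le2^{1-n}\sum_{j=0}^{n-r+k-2}\binom{n-1}j .$$

*Proof.* Take $A$ and $f$ from the proof of Theorem 1, and suppose that $2^{-n}|A|$ exceeds the stated bound. By the Sauer–Shelah lemma [18], the strings of $A$ with $\varepsilon_n=1$ show all sign patterns on some $n-r+k-1$ of the other indices. Add the index $n$ to these, and call the resulting set $S$. Every $y\in\{\pm1\}^S$ extends to a string $\varepsilon(y)\in A$, and we can arrange that $\varepsilon(-y)=-\varepsilon(y)$.

Let $\bar f$ be the multilinear extension of $y\mapsto f(\varepsilon(y))$ to $[-1,1]^S$. It is odd and continuous.

Any $k+1$ of the vectors $a_t=(1,t,\dots,t^k)^\top$ are linearly independent. By compactness, there is $L>0$ such that, for every $u\in\mathbb S^k$, at most $k$ indices $t\in S$ satisfy $L|a_t^\top u|<1$. Let $z_t(u)$ be $La_t^\top u$ clipped to $[-1,1]$.

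The Borsuk–Ulam theorem gives $u$ with $\bar f(z(u))=0$. At least $n-r$ coordinates of $z(u)$ equal $\pm1$. Thus $0$ is a convex combination of $f$-values of strings that agree on $n-r$ indices, which contradicts (2). □

## 5 Conclusions

With deterministic regressors and independent symmetric noise, equivariant estimates recomputed after $O(\sqrt{nk\ln(2k/\beta)})$ deletions enclose a $k$-dimensional linear target with probability at least $1-\beta$. In the worst case, order $\sqrt{nk}$ deletions are needed. The only requirement on the regressors is that they remain exciting after the deletions.

Unlike the SPS guarantee, ours is a lower bound on the coverage probability rather than an exact value. It remains open whether (1) can be replaced by a condition of order $\sqrt{n(k+\ln(1/\beta))}$ with a small constant.

## A Topological argument for Fact 1

We use the standard property of the Euler number modulo 2 (see [15]). Consider a real vector bundle over a closed manifold, with rank equal to the dimension of the manifold. If one smooth section has an odd number of zeros, all nondegenerate, then every continuous section has a zero.

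View the sign strings of length at most $H$ as the nodes of a rooted binary tree. Label the children $a+$ and $a-$ of each internal node $a$ by $u_a$ and $-u_a$. These labellings form the closed manifold

$$\mathcal X=(\mathbb S^\kappa)^{2^H-1}.$$

The automorphism group $\Gamma$ of the tree has order $2^{2^H-1}$ and acts on $\mathcal X$ by moving the labels. The action is free, because a nontrivial automorphism exchanges some pair of siblings, and siblings have different labels.

Let $\mathcal E$ be the space of $\mathbb R^\kappa$-valued functions on the leaves that sum to zero. It has the same dimension as $\mathcal X$, and $\Gamma$ acts on it by permuting the leaves.

Given a labelling, evaluate $F$ on the labels along each root-to-leaf path, and subtract the average over the leaves. This defines a $\Gamma$-equivariant map $\mathcal X\to\mathcal E$, and hence a section of the bundle $(\mathcal X\times\mathcal E)/\Gamma$ over $\mathcal X/\Gamma$. Fact 1 asserts that this section has a zero.

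Consider the particular map $F_0(\xi_1,\dots,\xi_H)=\sum_i\pi(\xi_i)$, where $\pi$ drops the first coordinate. Its section is

$$\sum_ah_a\,\pi(u_a),$$

where $h_a$ equals $\pm1$ on the leaves below $a\pm$ and $0$ elsewhere. The Haar functions $h_a$ form a basis of the real functions on the leaves with zero sum. The section therefore vanishes exactly when every $u_a$ equals $\pm(1,0,\dots,0)$, and these zeros are nondegenerate.

There are $|\Gamma|$ such labellings. Since the action is free, they form one orbit and give a single zero on $\mathcal X/\Gamma$. Every continuous section of the bundle consequently has a zero. □
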